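# Convergence Laws of Graph Neural Networks on the Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

On large random graphs, the output of many graph neural networks (GNNs) settles to a constant. This yields a zero-one law for the associated classifier, provided that the constant avoids the decision boundary. We ask what happens when it does not. For graph convolutional networks (GCNs) with an analytic non-linearity, we show that the acceptance probability converges for *every* choice of weights. The result extends to mean aggregation and analytic attention, and to dense, polynomially sparse and inhomogeneous random graphs. It follows from a dichotomy: the output of an analytic network either vanishes with high probability or, rescaled by a power of the number of nodes, converges in law to a non-zero polynomial of a Gaussian vector. The result is sharp in two respects. Every number in $[0,1]$ occurs as a limiting probability, and there is a single six-layer ReLU GCN whose acceptance probability diverges for every constant edge probability in $(0,1)$.

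## 1 Introduction

A graph neural network has a fixed set of parameters but accepts graphs of every size. A GNN classifier therefore defines a graph property, much as a logical sentence does, and we can ask how likely this property is on a large random graph. For first-order sentences on dense Erdős–Rényi graphs, the probability tends to zero or one [6, 7]. Adam-Day, Iliant and Ceylan [1] proved the same for graph convolutional networks [5]. Their main theorem assumes that the classifier is *non-splitting*, meaning that the limit of the graph embedding lies off the decision boundary.

This assumption holds for generic weights, but a bound on expressive power has to hold for all weights. The excluded networks are also natural. A network that compares two statistics with the same limit is splitting, and it bases its decision on their fluctuations. Later work has greatly extended the convergence of real-valued outputs [2, 3, 4]. Knowing that a score tends to zero, however, says nothing about its sign. How does a classifier behave when its limit lies on the boundary?

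In this paper, we answer this question for networks built from analytic functions, such as tanh, sigmoid, GELU and softmax. With no condition on the weights, the acceptance probability converges. We describe the limit through polynomials of a Gaussian vector, and characterize when a thresholded output obeys a zero-one law. We also show that an output either equals its limit with high probability or approaches it at an exact polynomial rate. This addresses, for analytic models, the question about rates raised in [1].

We complement these results by showing that both departures from [1] are forced. The zero-one law must be replaced by a convergence law, since every limit in $[0,1]$ occurs. Lipschitz continuity no longer suffices, since a ReLU GCN on the boundary can detect that degrees are integers. On uniformly random graphs, our example predicts the parity of the number of nodes with an advantage that does not vanish. Complete proofs are in the appendix.

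## 2 Preliminaries

**Random graphs with features.** Let $K$ be $[-R,R]^d$ or $\mathbb R^d$. Let $\mathbb D$ be a distribution on $K$ with finite moments of all orders, for example a sub-Gaussian one. A *link function* is a smooth symmetric map $w:K^2\to(0,1]$, each of whose partial derivatives is bounded.

A density $r=r(n)$ is *admissible* if it is a constant in $(0,1)$, or if $r=r_0n^{-\alpha}$ with $r_0>0$ and $0<\alpha<1$. When $w\equiv1$ we also admit $r=1$. For constant $r$ we set $\alpha=0$.

The nodes $v\in V=\{1,\dots,n\}$ receive independent features $x_v\sim\mathbb D$. Given these, each pair $uv$ is an edge independently with probability $r\,w(x_u,x_v)$. The case $w\equiv1$ is the Erdős–Rényi model $\mathbb G(n,r)$. Storing a label in one feature coordinate gives stochastic block models with random labels and positive connection probabilities.

We write $A$ for the adjacency matrix, $\mathcal N(v)$ for the neighbourhood of $v$, and $d_v=|\mathcal N(v)|$. We set $A^+=A+I$, $\mathcal N^+(v)=\mathcal N(v)\cup\{v\}$ and
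$$\eta=\frac1{nr}.$$
Throughout, $n$ is large enough that $1/n\le\eta\le1$. "With high probability" (w.h.p.) means with probability tending to $1$.

**GCN.** Starting from $x_v^{(0)}=x_v$, a GCN with $L$ layers computes $x_v^{(t)}=\sigma(y_v^{(t)})$, where
$$y_v^{(t)}=W^{(t)}\sum_{u\in\mathcal N^+(v)}\frac{x_u^{(t-1)}}{\sqrt{d_ud_v}}+b^{(t)}.$$
This is the normalization used in [1]. The convention at isolated nodes is immaterial, since w.h.p. there are none.

**MeanGNN⁺.** This architecture uses mean aggregation and a global readout:
$$y_v^{(t)}=\frac{W^{(t)}}{|\mathcal N^+(v)|}\sum_{u\in\mathcal N^+(v)}x_u^{(t-1)}+\frac{W_g^{(t)}}n\sum_{u\in V}x_u^{(t-1)}+b^{(t)}.$$
In both architectures, a Boolean classifier $\mathfrak C$ is applied to the average-pooled embedding $z_G=\frac1n\sum_vx_v^{(L)}$.

**Gaussian polynomials.** A *polynomial* on a separable real Hilbert space $\mathcal E$ is a finite sum of maps $y\mapsto\Phi(y,\dots,y)$, where each $\Phi$ is a bounded multilinear form. Constants are included. A centred Gaussian vector $Y$ in $\mathcal E$ is *non-degenerate* if $\operatorname{Var}\langle f,Y\rangle>0$ for all $f\ne0$. Such a vector has full support.

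## 3 Related work

Our starting point is Theorem 4.6 of [1]. It gives a zero-one law for average-pooled GCNs on $\mathbb G(n,r)$ with $r$ constant, assuming sub-Gaussian features, a Lipschitz non-linearity and a non-splitting classifier. Adam-Day, Benedikt, Ceylan and Finkelshtein [2] prove convergence in probability of real-valued outputs for a term language that includes attention, on dense, sparse and block models. Adam-Day, Benedikt and Larrauri [3] add suprema. Upper bounds on the distance to the limit appear in [10, 11]. These results determine a thresholded decision only away from the boundary. A similar exclusion of critical values occurs for probability quantifiers in logic [9].

Benedikt and Zhukovskii [4] extend convergence with suprema to $r=n^{-\alpha}$ for irrational $\alpha$, and prove concentration for a language with sums. The connectives in their concentration theorem are non-negative and exclude cancelling expressions such as $(x_1-x_2)^2$ [4, Claim 4.11]. Such cancellation is what happens on a decision boundary. The languages in [2, 3, 4] contain operations that we do not treat, but we know of no earlier convergence law that covers splitting GNN classifiers in general.

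Our proof draws on several existing ideas. Expanding a statistic along the segment from a distribution to its empirical version is due to von Mises [12]. Gaussian and polynomial limits for graph statistics of fixed order were developed by Janson and Nowicki [13] and Kaur and Röllin [14], and our Lemma A.2 is a variant of such results. Tree expansions of message passing are used in [15, 16]. Our contribution is a convergent expansion of the whole network, together with a proof that a non-trivial expansion cannot cancel to all orders.

Non-convergence is familiar in logic. It occurs for first-order sentences at rational $\alpha$ [8], and on dense graphs once cardinalities can be compared [17]. Schönherr and Lutz [18] exploit the fact that a hard threshold can read arbitrarily small signals in mean-aggregation GNNs. Our counterexample uses this fact too.

## 4 Convergence laws of graph neural networks

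### 4.1 Problem statement

**Definition 4.1.** A binary graph classifier satisfies a *convergence law* if the probability that it outputs $1$ has a limit as $n\to\infty$. It satisfies a *zero-one law* if this limit is $0$ or $1$.

A convergence law already restricts expressive power. Suppose that the limit is $p$ and the task is to decide whether $n$ is even. The success probability then tends to $p$ along even $n$ and to $1-p$ along odd $n$. It cannot stay above $1/2$ by a fixed margin.

### 4.2 Graph convolutional networks obey a convergence law

We need one condition on the non-linearity and one on the classifier.

**Definition 4.2.** Let $\mathcal M$ be a GCN or a MeanGNN⁺, with $W_g^{(t)}=0$ in the first case. Let $\mu_0$ be the mean of $\mathbb D$, and put
$$\bar y^{(t)}=(W^{(t)}+W_g^{(t)})\mu_{t-1}+b^{(t)},\qquad\mu_t=\sigma(\bar y^{(t)}).$$
The non-linearity $\sigma$ is *regular* for $\mathcal M$ if it is real-analytic near every coordinate of every $\bar y^{(t)}$.

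The functions tanh, sigmoid, softplus, GELU and SiLU are regular for all weights. ReLU is regular unless some coordinate of some $\bar y^{(t)}$ is zero.

**Definition 4.3.** A classifier $\mathfrak C$ is *semianalytic at* $\mu$ if, near $\mu$, it is a function of the signs, in $\{-,0,+\}$, of finitely many real-analytic functions. It is *non-splitting* for $\mathcal M$ if it is constant near $\mu_L$.

A thresholded multilayer perceptron with analytic or ReLU activations is semianalytic everywhere, including on its decision boundary. We can now state our main theorem.

**Theorem 4.4.** *Let $\mathcal M$ be a GCN or a MeanGNN⁺ with a continuous non-linearity $\sigma$ and average pooling. Let $r$ be admissible and let $\mathbb D$ have finite moments of all orders. With respect to $\mathbb G(n,r)$ and $\mathbb D$:*

*(a) if $\mathfrak C$ is non-splitting, then $\mathcal M$ satisfies a zero-one law;*

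*(b) if $\sigma$ is regular for $\mathcal M$ and $\mathfrak C$ is semianalytic at $\mu_L$, then $\mathcal M$ satisfies a convergence law, whether or not $\mathfrak C$ is splitting.*

Part (a) contains Theorem 4.6 of [1] for $r>0$ and is essentially known [1, 2]. Part (b) is the new assertion. For a tanh GCN with a perceptron classifier, for instance, it holds for all weights. Its conclusion cannot be strengthened to a zero-one law.

**Proposition 4.5.** *For every $p\in[0,1]$ there is a one-layer GCN with Gaussian features, satisfying the hypotheses of Theorem 4.4(b), whose acceptance probability tends to $p$.*

### 4.3 Analytic graph neural networks obey a convergence law

Theorem 4.4(b) is a case of a more general result, in which we allow any link function.

**Definition 4.6.** A *network* computes real registers $s_v^0,\dots,s_v^L$ at each node. It starts with $s_v^0=\eta$. Each later register is either *local* or *global*:
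$$s_v^l=\eta\sum_{u\in\mathcal N^+(v)}\psi_l(x_v,x_u,s_v^{<l},s_u^{<l})\qquad\text{or}\qquad s_v^l=\frac1n\sum_{u\in V}\psi_l(x_v,x_u,s_v^{<l},s_u^{<l}).$$
The measurable functions $\psi_l$ do not depend on $n$. The last register is global, and $\psi_L$ ignores $x_v$ and $s_v^{<L}$. The common value $F=s^L_v$ is the *output*.

Put $w_l=w$ for local registers and $w_l=1$ for global ones. The *limiting registers* are $\bar s^0=0$ and
$$\bar s^l(x)=\int w_l(x,y)\,\psi_l\big(x,y,\bar s^{<l}(x),\bar s^{<l}(y)\big)\,\mathbb D(dy).$$

**Definition 4.7.** The network is *analytic* if there is $\rho>0$ such that, for $l=1,\dots,L$ in turn, the function
$$\Psi_l(x,y,\zeta,\zeta')=\psi_l\big(x,y,\bar s^{<l}(x)+\zeta,\bar s^{<l}(y)+\zeta'\big)$$
extends to complex $\zeta,\zeta'$ with $\|(\zeta,\zeta')\|_\infty<\rho$, so that:

1. it is smooth in all variables and holomorphic in $(\zeta,\zeta')$;
2. it and each of its partial derivatives in $(x,y)\in K^2$ are bounded by $C(1+\|y\|)^C$, where $C$ may depend on the derivative.

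For bounded $K$, this holds whenever each $\psi_l$ is real-analytic near the compact set of its limiting arguments. Node-wise updates and skip connections can be absorbed into the $\psi_l$. A mean or a softmax attention head is a quotient of two registers, and a self-loop can be subtracted using $s^0$. For bounded features, the definition thus covers mean-aggregation GNNs, attention networks and graph transformers with analytic activations and scores, for all weights.

**Theorem 4.8.** *Let $r$ be admissible and let $F^1,\dots,F^m$ be outputs of analytic networks. There is a non-degenerate centred Gaussian vector $Y$ in a separable Hilbert space $\mathcal E$ such that each $F^i$ satisfies exactly one of the following.*

*(i) W.h.p. $F^i=0$.*

*(ii) There are an exponent $\kappa_i\in\{a/2+b(1-\alpha)/2:a,b\in\mathbb Z_{\ge0}\}$ and a polynomial $Q_i$ on $\mathcal E$ such that*
$$n^{\kappa_i}F^i\xrightarrow{d}Q_i(Y)\qquad\text{and}\qquad\mathbb P(Q_i(Y)=0)=0.$$

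*The convergence in (ii) holds jointly over all such $i$.*

Apply this to an output minus its limit. The difference is then either zero w.h.p. or of exact order $n^{-\kappa}$ in probability. On dense graphs, $2\kappa$ is an integer.

**Corollary 4.9.** *A classifier applied to $(F^1,\dots,F^m)$ satisfies a convergence law if it is semianalytic at the limit of this vector. The classifier $\mathbf 1[F^i>0]$ satisfies a zero-one law if and only if (i) holds or $Q_i$ does not take both positive and negative values on $\mathcal E$.*

The difficulty in Theorem 4.8 is that the weights may cancel any number of terms in a Taylor expansion. We must exclude an output that is non-zero but smaller than every power of $n$, since its sign would be uncontrolled. We do so with an expansion whose terms cannot cancel one another completely.

Let $\Omega=K\sqcup V$, with $x(\omega)=\omega$ on $K$ and $x(v)=x_v$ on $V$. Define a signed measure and a kernel on $\Omega$ by
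$$\nu=\frac1n\sum_{v\in V}\delta_v-\mathbb D,\qquad B(u,v)=\frac{A^+_{uv}}r-w(x_u,x_v)\quad(u,v\in V),$$
with $B=0$ outside $V\times V$. Call $g:K^k\to\mathbb R$ *tame* if it is smooth, and it and each of its partial derivatives grow at most polynomially. For a forest $H$ on $\{1,\dots,k\}$ and a tame $g$, the *forest statistic* is
$$t_H(g)=\int_{\Omega^k}g\big(x(\omega_1),\dots,x(\omega_k)\big)\prod_{ab\in E(H)}B(\omega_a,\omega_b)\,d\nu^k.$$
For $k=0$ this is a constant.

**Lemma 4.10.** *Let $F$ be the output of an analytic network. There are $C,\gamma>0$ and random variables $F_{j,k}$, for $j,k\ge0$, with the following properties.*

1. *Each $F_{j,k}$ is a finite sum of statistics of forests with exactly $k$ vertices. The forests and their tame functions do not depend on $n$.*
2. *W.h.p., $F=\sum_{j,k}\eta^jF_{j,k}$ and $|\eta^jF_{j,k}|\le Cn^{-\gamma(j+k)}$ for all $j,k$ simultaneously.*

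A forest statistic is a polynomial in the statistics of its component trees. These are asymptotically Gaussian and, once identically vanishing directions are removed, non-degenerate. Forests of different sizes give different monomials. Hence a single non-trivial term forces a polynomial lower bound on the size of $F$, after which the series can be truncated.

## 5 Graph convolutional networks with ReLU

Theorem 4.4 leaves open the case in which the classifier is splitting and a limiting preactivation also sits at a kink of $\sigma$. There even the convergence law fails.

**Theorem 5.1.** *There is a six-layer ReLU GCN, with rational weights, average pooling and a linear threshold classifier, with the following property. For every constant $r\in(0,1)$ and every feature distribution, its acceptance probability $p_n$ on $\mathbb G(n,r)$ satisfies*
$$p_n=\mathbb P\left[\cos2\pi\Big(nr-\tfrac{7+5r}4+\sqrt{2r(1-r)}\,Z\Big)>0\right]+o(1),$$
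*where $Z$ is standard normal. In particular, $\liminf p_n<\frac12<\limsup p_n$. As $r\to1$, these lower and upper limits tend to $0$ and $1$.*

The network computes a signal of size about $1/(nr)$ at every node and uses it as a unit of length. Its last layer measures normalized degrees in this unit, and so detects where the mean degree lies relative to the integers.

For $r=1/2$, the limit of $p_n$ exceeds $1/2$ along odd $n$ and is below $1/2$ along even $n$. The resulting advantage on parity is small but constant. By Theorem 4.4, no GCN with an analytic non-linearity and a semianalytic classifier achieves such an advantage.

## 6 Limitations, discussion, and outlook

Our study is purely theoretical, and its expansion needs the mean degree to grow like a power of $n$. Logarithmic and bounded degrees, where real-valued convergence is known [2], remain open on the boundary. We do not treat maximum aggregation or unnormalized sums, so the sum-aggregation theorem of [1] is not extended here.

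The proof shows that the exponent $\kappa$ exists, but does not bound it in terms of width and depth. Such a bound would be a first step towards computing the limiting probability from the weights.

## A Proof of the convergence law for analytic networks

We first represent tame functions as linear functionals on a Hilbert space.

**Lemma A.1.** *For each $b\ge0$ there are a separable Hilbert space $\mathcal H$ and a continuous map $\varphi:K\to\mathcal H$ of polynomial growth with the following property. Let $g:K^k\to\mathbb R$ be smooth. Suppose that $g$ and its partial derivatives in distinct scalar variables $y_1,\dots,y_{dk}$ are bounded by $C\prod_i(1+|y_i|)^b$. Then*
$$g(x_1,\dots,x_k)=\langle\hat g,\varphi(x_1)\otimes\dots\otimes\varphi(x_k)\rangle$$
*for some $\hat g\in\mathcal H^{\otimes k}$ with $\|\hat g\|\le3^{dk/2}C$.*

*Proof.* Write $K=I^d$ and let $\mathcal H_1=\mathbb R\oplus L^2(I)$. For $y\in I$, put
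$$\varphi_1(y)=\Big(1,\ s\mapsto\operatorname{sgn}(y)(1+|s|)^{b+1}\mathbf 1[s\text{ lies between }0\text{ and }y]\Big).$$
In one variable, $g(y)=g(0)+\int_0^yg'$ is the inner product of $\varphi_1(y)$ with $\big(g(0),(1+|s|)^{-b-1}g'(s)\big)$. This vector has squared norm at most $3C^2$. Take $\mathcal H=\mathcal H_1^{\otimes d}$ and $\varphi(y_1,\dots,y_d)=\bigotimes_i\varphi_1(y_i)$, and apply the same identity in each of the $dk$ variables. ∎

Any finite family of tame functions satisfies the hypothesis with a common $b$. We now prove the key lemma.

**Proof of Lemma 4.10.**

*Step 1: an interpolation.* Put $B_l=B$ for local registers and $B_l=0$ for global ones. Regard $w_l$ as a function on $\Omega^2$ through $x(\cdot)$. For complex parameters $h,z$, define $s^0(\omega)=h$ and
$$s^l(\omega)=\int_\Omega(w_l+B_l)(\omega,\omega')\,\Psi_l\big(x(\omega),x(\omega'),\Delta^{<l}(\omega),\Delta^{<l}(\omega')\big)\,(\mathbb D+z\nu)(d\omega'),\tag{1}$$
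where $\Delta^l(\omega)=s^l(\omega)-\bar s^l(x(\omega))$. Step 3 shows that this is well defined.

At $(h,z)=(0,0)$, all $\Delta^l$ vanish. At $(h,z)=(\eta,1)$, the measure is uniform on $V$, and $(w+B)/n=\eta A^+$ on $V\times V$. So $s^l(v)$ is then the true register $s^l_v$.

*Step 2: a good event.* Set $\beta=(1-\alpha)/4$ and $\gamma=\beta/(4L)$, so that $\eta$ is a constant multiple of $n^{-4\beta}$. Write $\bar\psi_l(x,y)=\Psi_l(x,y,0,0)$. By Definition 4.7 and Cauchy's estimates, there is a function $G(y)=C_0(1+\|y\|)^{C_0}$ such that $|\bar\psi_l(x,y)|\le G(y)$ and
$$|\Psi_l(x,y,\zeta,\zeta')-\bar\psi_l(x,y)|\le G(y)\|(\zeta,\zeta')\|_\infty\quad\text{if }\|(\zeta,\zeta')\|_\infty\le\rho/2.\tag{2}$$
We claim that w.h.p. the following hold for all $l$, all $v\in V$ and all $x\in K$:

- (G1) $G(x_v)\le n^\gamma$ and $|\mathcal N^+(v)|\le2nr$.
- (G2) $\big|\int w_l(x,x(\omega))\,\bar\psi_l(x,x(\omega))\,\nu(d\omega)\big|\le n^{-\beta}$.
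- (G3) $\big|\frac1n\sum_uB(v,u)\,\bar\psi_l(x_v,x_u)\big|\le n^{-\beta}$.

Statement (G1) follows from the moment assumption, Chernoff's bound and a union bound.

For (G2), the functions $y\mapsto w_l(x,y)\bar\psi_l(x,y)$ satisfy the hypothesis of Lemma A.1 uniformly in $x$. The supremum over $x$ is therefore at most a constant times $\|\frac1n\sum_v\varphi(x_v)-\mathbb E\varphi(x_1)\|$. This has second moment $O(1/n)$, and $\beta<1/2$.

For (G3), condition on features with $\max_vG(x_v)\le n^\gamma$. Each term is at most $\eta n^\gamma$ in absolute value. The terms with $u\ne v$ are independent and centred, with total variance at most $\eta n^{2\gamma}$. Bernstein's inequality bounds the failure probability by $2\exp(-cn^{2\beta-2\gamma})$ for some $c>0$, and a union bound finishes the claim.

*Step 3: holomorphy.* Assume (G1)–(G3) and take $n$ large. We show by induction that on the polydisc $|h|<n^{-\beta}$, $|z|<n^\gamma$, each $s^l(\omega)$ is well defined and holomorphic, and
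$$\sup_\omega|\Delta^l(\omega)|\le\epsilon_l:=n^{-\beta+3l\gamma}.\tag{3}$$
Note that $\epsilon_L=n^{-\beta/4}\to0$. The case $l=0$ is immediate.

For the inductive step, (G1) gives $\frac1n\sum_{u\in V}|(w_l+B_l)(\omega,u)|\le2$ for every $\omega$. Also $B_l(\omega,\cdot)=0$ on $K$. Hence
$$\int|(w_l+B_l)(\omega,\omega')|\,G(x(\omega'))\,|\mathbb D+z\nu|(d\omega')\le(1+|z|)\int G\,d\mathbb D+2|z|n^\gamma=O(n^{2\gamma}).$$
So (1) converges, and it is holomorphic by dominated convergence. By (2), replacing $\Psi_l$ by $\bar\psi_l$ changes (1) by $O(n^{2\gamma}\epsilon_{l-1})$. After this replacement, (G2) and (G3) show that the integral is within $2|z|n^{-\beta}$ of $\bar s^l(x(\omega))$. This proves (3).

The function $s^L(\omega)$ does not depend on $\omega$, and by (3) it is bounded by a constant $C$. Write its Taylor series as $\sum F_{j,k}h^jz^k$. Cauchy's estimates give $|F_{j,k}|\le Cn^{\beta j-\gamma k}$. Since $\eta n^\beta\le n^{-\gamma}$ for large $n$, evaluation at $(\eta,1)$ gives property 2.

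*Step 4: the coefficients.* A *rooted statistic of size $k$* is a function
$$\omega_0\mapsto\int_{\Omega^k}g\big(x(\omega_0),\dots,x(\omega_k)\big)\prod_{ab\in E(H)}B(\omega_a,\omega_b)\,\nu(d\omega_1)\cdots\nu(d\omega_k),$$
where $H$ is a forest on $\{0,\dots,k\}$ and $g$ is tame. We claim that the coefficient of $h^jz^k$ in $s^l$ is a finite sum of rooted statistics of size $k$, with forests and functions independent of $n$. This is clear for $l=0$.

For the inductive step, recall that $\Delta^{<l}$ has no constant term. The coefficient of $h^jz^k$ in the factor $\Psi_l(\cdots)$ of (1) is therefore a finite sum of products. Each product consists of one Taylor coefficient of $\Psi_l$, some coefficients of $\Delta^{<l}(\omega)$, and some coefficients of $\Delta^{<l}(\omega')$. The Taylor coefficients of $\Psi_l$ are tame by Cauchy's formula.

By induction, each product expands into statistics of forests with two roots $\omega,\omega'$ in different components and exactly $k$ other vertices. Multiplication by $w_l$ changes only the tame function. Multiplication by $B$ joins the two roots, which leaves a forest. It remains to integrate over $\omega'$, which may be done coefficientwise by Cauchy's formula and Fubini's theorem.

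- Against $\mathbb D$, the result is zero if an edge meets $\omega'$. Otherwise $\omega'$ is integrated out of the tame function, which stays tame because $\mathbb D$ has all moments. The size and the power of $z$ are unchanged.
- Against $z\nu$, the root $\omega'$ becomes an ordinary vertex. The size and the power of $z$ both increase by one.

This proves the claim. Finally, evaluate $s^L$ at the point $0\in K$. Terms with an edge at the root vanish, and the others are forest statistics with $k$ vertices. We use these expressions to define $F_{j,k}$ for every $n$, on the whole probability space. This gives property 1. ∎

We next study the component trees. Fix $\mathcal H$ and $\varphi$ as in Lemma A.1, and an integer $M\geq1$. Let $T$ range over one representative of each isomorphism class of trees with $1\le|T|\le M$ vertices. Define
$$\mathbf t_T=\int\bigotimes_{a\in T}\varphi(x(\omega_a))\prod_{ab\in E(T)}B(\omega_a,\omega_b)\,d\nu^{|T|}\in\mathcal H^{\otimes|T|}.$$

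Call a statistic *null* if it vanishes almost surely for every $n$. The vectors $f$ for which $\langle f,\mathbf t_T\rangle$ is null form a closed subspace. Let $\mathcal E_T$ be its orthogonal complement, and put $\mathcal E=\bigoplus_T\mathcal E_T$. By separability, $\mathbf t=(\mathbf t_T)_T$ lies in $\mathcal E$ almost surely. Set
$$\ell_T=n^{-1/2}\eta^{(|T|-1)/2},\qquad Y_n=\big((\mathbf t_T-\mathbb E\mathbf t_T)/\ell_T\big)_T.$$

**Lemma A.2.** *The mean $\mathbb E\mathbf t$ is a polynomial in $(1/n,\eta)$ with fixed coefficients in $\mathcal E$, and it tends to $0$. The vectors $Y_n$ converge in distribution to a non-degenerate centred Gaussian vector $Y$ in $\mathcal E$.*

*Proof.* Put $\chi_{uv}=\sqrt\eta\,(A^+_{uv}-rw(x_u,x_v))$, so that $B(u,v)/n=\sqrt\eta\,\chi_{uv}$ and $|\chi_{uv}|\le1$. Given the features, the $\chi_{vv}$ are deterministic, and the $\chi_{uv}$ with $u<v$ are independent and centred. Their variance is at most $\eta r=1/n$. Hence
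$$\big|\mathbb E[\chi_{uv}^m\mid x_1,\dots,x_n]\big|\le1/n\qquad(u\ne v,\ m\ge1).\tag{4}$$
For a map $i:T\to V$, let
$$\varphi_i=\bigotimes_{a\in T}\varphi(x_{i(a)}),\qquad X_{T,i}=\varphi_i\prod_{ab\in E(T)}\chi_{i(a)i(b)}.$$
Then $\mathbf t_T/\ell_T=n^{-1/2}\sum_iX_{T,i}$, except that for $|T|=1$ the mean of this sum is subtracted. We group maps, and tuples of maps, by their *pattern*, meaning which vertices have equal images. A pattern with $q$ distinct images occurs $(n)_q=n(n-1)\cdots(n-q+1)$ times.

*The mean.* For $|T|=1$ the mean is zero, so let $|T|\ge2$. Write $w$ for the value of the link function at the relevant pair. A loop gives $\sqrt\eta\,\chi_{vv}=\eta-w/n$. For $u\ne v$ and $m\ge1$,
$$n\,\mathbb E\big[(\sqrt\eta\,\chi_{uv})^m\mid x_1,\dots,x_n\big]=\frac w\eta\Big[\big(\eta-\tfrac wn\big)^m-\big(-\tfrac wn\big)^m\Big]+n\big(-\tfrac wn\big)^m,$$
which is a polynomial in $1/n$, $\eta$ and $w$.

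The image of a pattern with $q$ vertices is connected, so it has $e\ge q-1$ distinct non-loop edges. Its contribution to $\mathbb E\mathbf t_T$ is $(n)_qn^{-1-e}$ times a polynomial in $(1/n,\eta)$, and is thus itself such a polynomial. Projecting the coefficients onto $\mathcal E_T$ does not change the total. By (4), we also have $\|\mathbb E\mathbf t_T\|=O(\eta^{(|T|-1)/2})$, which tends to $0$.

*Gaussian limit.* Fix $f=(f_T)\in\mathcal E$ and put $\xi_{T,i}=\langle f_T,X_{T,i}\rangle$. For $p\ge2$, the $p$th cumulant of $\langle f,Y_n\rangle$ is $n^{-p/2}$ times the sum of the joint cumulants of all $p$-tuples of these variables.

If the union of the $p$ images is disconnected, the tuple splits into two independent groups, and its joint cumulant is zero. Otherwise the union has $q$ vertices and at least $q-1$ non-loop edges. Expand the joint cumulant into products of moments. In each product, every edge occurs in at least one factor. By (4) and Hölder's inequality, the joint cumulant is at most
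$$C_p\,n^{-(q-1)}\prod_{j=1}^p\|\langle f_{T_j},\varphi_{i_j}\rangle\|_{L^p}$$
in absolute value. Summing over patterns gives
$$\big|\operatorname{cum}_p\langle f,Y_n\rangle\big|\le C'_p\,n^{1-p/2}\Big(\sum_{T,\pi}\|\langle f_T,\varphi_\pi\rangle\|_{L^p}\Big)^p,\tag{5}$$
where $\pi$ runs over one map $T\to V$ of each pattern.

So the cumulants of order $p\ge3$ tend to zero. The variance is bounded by (5). The pattern expansion also writes it as a fixed finite linear combination of real powers of $n$, so it converges. By the method of moments, $\langle f,Y_n\rangle$ converges to a centred normal variable with that limiting variance.

Let $(f^b)$ be an orthonormal basis of $\mathcal E$. By (5) with $p=2$,
$$\sup_n\sum_{b>N}\mathbb E\langle f^b,Y_n\rangle^2\le C\sum_{T,\pi}\sum_{b>N}\mathbb E\langle f^b_T,\varphi_\pi\rangle^2.$$
Since $\mathbb E\|\varphi_\pi\|^2<\infty$, the right side is finite for $N=0$ and tends to zero as $N\to\infty$. Thus $(Y_n)$ is tight, and it converges to a centred Gaussian vector $Y$.

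*Non-degeneracy.* Let $f\ne0$, and choose $T$ of largest size $k$ with $f_T\ne0$. By the definition of $\mathcal E_T$, the statistic $\langle f_T,\mathbf t_T\rangle$ is not null. If $k=1$, the variance of $\langle f,Y_n\rangle$ is the constant $\operatorname{Var}\langle f_T,\varphi(x_1)\rangle$, which is therefore positive.

Let $k\ge2$. We are not in the case $r=1$, since there $B=0$. Thus $\lim r<1$. Let $g$ be the average, over automorphisms of $T$, of the function $\langle f_T,\bigotimes_a\varphi(x_a)\rangle$. Averaging does not change the statistic, so $g$ is not identically zero on $(\operatorname{supp}\mathbb D)^k$. By continuity, $g$ is non-zero in $L^2(\mathbb D^k)$.

Put $U=n^{-1/2}\sum_{i\text{ injective}}\xi_{T,i}$, which is centred. For injective $i$, conditioning on the features shows that $\mathbb E[\xi_{T,i}\xi_{T',i'}]=0$ unless the image of $i'$ contains every edge of $i(T)$. When $|T'|\le k$, this forces $i'$ to be an isomorphism onto $i(T)$, and so $T'=T$. Therefore $\mathbb E[\langle f,Y_n\rangle U]=\mathbb EU^2$. By Cauchy–Schwarz,
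$$\operatorname{Var}\langle f,Y_n\rangle\ge\mathbb EU^2=\frac{(n)_k}{n^k}\,|\operatorname{Aut}T|\int g^2\prod_{ab\in E(T)}w(x_a,x_b)\big(1-rw(x_a,x_b)\big)\,d\mathbb D^k.$$
The right side has a positive limit, because $w>0$ and $\lim r<1$. ∎

The last ingredient is standard, and we include its short proof.

**Lemma A.3.** *If $Y$ is a non-degenerate centred Gaussian vector in $\mathcal E$ and $Q$ is a non-zero polynomial on $\mathcal E$, then $Q(Y)\ne0$ almost surely.*

*Proof.* We may assume that $Q$ is not constant. The covariance operator $\Sigma$ is self-adjoint and injective, so it has dense range. The top-degree part of $Q$ is therefore non-zero at some $\Sigma f$, and we normalize so that $\langle f,\Sigma f\rangle=1$. Then $Z=\langle f,Y\rangle$ is standard normal and independent of $Y'=Y-Z\Sigma f$. Given $Y'$, the quantity $Q(Y'+Z\Sigma f)$ is a non-zero polynomial in $Z$, which has finitely many roots. ∎

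**Proof of Theorem 4.8.** Consider first a single output $F$, expanded as in Lemma 4.10. If every $F_{j,k}$ is null, then (i) holds. Otherwise let $j_0$ be least such that some $F_{j_0,k_0}$ is not null, and fix such a $k_0$. Choose $M\ge j_0+k_0$ with $\gamma M>j_0+k_0/2$. W.h.p.,
$$F=\sum_{j\ge j_0,\ j+k\le M}\eta^jF_{j,k}+O(n^{-\gamma M}).\tag{6}$$

Choose $\mathcal H,\varphi$ to represent the finitely many tame functions in (6), and form $\mathcal E$ as above. For a forest $H$ with components $T_1,\dots,T_p$, after reordering variables we have
$$t_H(g)=\langle\hat g,\mathbf t_{T_1}\otimes\dots\otimes\mathbf t_{T_p}\rangle.$$
So each term of (6) satisfies $F_{j,k}=\Phi_{j,k}(\mathbf t)$ for a polynomial $\Phi_{j,k}$ on $\mathcal E$ that does not depend on $n$.

A polynomial on $\bigoplus_T\mathcal E_T$ decomposes uniquely into components that are homogeneous of some degree $m_T$ in each $y_T$. The polynomial $\Phi_{j,k}$ has only components with $\sum_Tm_T|T|=k$. Since $F_{j_0,k_0}$ is not null and $\mathbf t\in\mathcal E$ almost surely, $\Phi_{j_0,k_0}$ has a non-zero component $\Phi^*$, of multidegree $(m_T)$ say. No $\Phi_{j_0,k}$ with $k\ne k_0$ has a component of this multidegree.

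The sum in (6) equals $P_n(Y_n)$, where
$$P_n(y)=\sum_{j\ge j_0,\ j+k\le M}\eta^j\,\Phi_{j,k}\big(\mathbb E\mathbf t+(\ell_Ty_T)_T\big).$$
Since $\mathbb E\mathbf t\to0$ and $\eta\to0$, the component of $P_n$ of multidegree $(m_T)$, evaluated at a fixed $y$, is
$$\eta^{j_0}\prod_T\ell_T^{m_T}\cdot\big(\Phi^*(y)+o(1)\big).\tag{7}$$
The prefactor is at least $n^{-j_0-k_0/2}$, because $\eta\ge1/n$ and $\ell_T\ge n^{-|T|/2}$.

By Lemma A.2, $P_n$ depends polynomially on $n^{-1/2}$ and $\eta^{1/2}$. Hence $P_n=\sum_\kappa n^{-\kappa}Q_\kappa$, a finite sum in which the polynomials $Q_\kappa$ do not depend on $n$ and the exponents lie in the stated set. Apply (7) at a point where $\Phi^*\ne0$. It shows that some $Q_\kappa$ is non-zero, and that the least such $\kappa$ satisfies
$$\kappa\le j_0+k_0/2<\gamma M.$$
The error in (6) is thus $o(n^{-\kappa})$. Since $(Y_n)$ is tight,
$$n^\kappa F=Q_\kappa(Y_n)+o_{\mathbb P}(1)\xrightarrow{d}Q_\kappa(Y).$$
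The limit is almost surely non-zero by Lemma A.3. This proves (ii) and excludes (i).

For several outputs, choose the same $M$, $\mathcal H$ and $\varphi$ for all of them. The rescaled outputs are then asymptotically polynomials in the same $Y_n$, which gives joint convergence. ∎

**Proof of Corollary 4.9.** By (3), the vector $\mathbf F=(F^1,\dots,F^m)$ converges in probability to a constant. Near this constant, the classifier is a function of the signs of analytic functions $f_1,\dots,f_p$. Each $f_a(\mathbf F)$ is the output of an analytic network: concatenate the given networks and append one global register. By Theorem 4.8, the vector of signs converges in distribution, since each rescaled limit in case (ii) is almost surely non-zero. So the acceptance probability converges.

For $\mathbf 1[F^i>0]$, the limit is $0$ in case (i) and $\mathbb P(Q_i(Y)>0)$ in case (ii). As $Y$ has full support and $Q_i(Y)\neq0$ almost surely, the latter lies in $(0,1)$ exactly when $Q_i$ takes both signs. ∎

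## B Proof of the convergence law for GCN and MeanGNN⁺

**Proof of Theorem 4.4.** Take a local register with message $1$, so that $s^1_v=\eta|\mathcal N^+(v)|$ and $s^1_v-s^0_v=\eta d_v$. Both have limit $1$. A GCN layer can be written as
$$y_v^{(t)}-b^{(t)}=\eta\sum_{u\in\mathcal N^+(v)}\frac{W^{(t)}x_u^{(t-1)}}{\sqrt{(s_u^1-s_u^0)(s_v^1-s_v^0)}}.$$
Each coordinate of the left side is thus a local register. For MeanGNN⁺, use the denominator $s_v^1$ and add global registers for the readout. The coordinates of $z_G$ are global registers.

Since $w\equiv1$, all limiting registers are constants, and the limiting preactivations are the $\bar y^{(t)}$ of Definition 4.2. Features enter only in the first layer, linearly and through the sending node $u$. Hence, even for unbounded features, the registers up to $y^{(1)}$ always satisfy Definition 4.7. If $\sigma$ is regular for $\mathcal M$, all the registers do. Part (b) now follows from Corollary 4.9.

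For (a), apply (3) at $(h,z)=(\eta,1)$ to the registers up to $y^{(1)}$. It gives $\max_v|\eta d_v-1|\to0$ and $\max_v\|y_v^{(1)}-\bar y^{(1)}\|\to0$ in probability. The aggregation weights are non-negative, and their sums tend to $1$ uniformly over nodes. By continuity of $\sigma$ and induction on $t$, we get $\max_v\|x_v^{(t)}-\mu_t\|\to0$ in probability. So $z_G\to\mu_L$, and w.h.p. $\mathfrak C(z_G)=\mathfrak C(\mu_L)$. ∎

**Proof of Proposition 4.5.** Take standard Gaussian features in $\mathbb R^2$, with $W^{(1)}=I$, $b^{(1)}=(1,1)$ and $\sigma=\mathrm{ReLU}$. W.h.p. all degrees are $(1+o(1))nr$. Given such a graph, each preactivation coordinate is normal with mean $1$ and variance $O(\eta)$, so w.h.p. all are positive.

Thus w.h.p. $z_G-(1,1)$ equals a linear combination of the $x_u$ whose coefficients are positive and depend only on the graph. The direction of this combination is uniform on the circle. Let $\mathfrak C$ accept a sector with apex $(1,1)$ and angle $2\pi p$. This classifier is semianalytic, and the acceptance probability tends to $p$. ∎

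## C Proof of non-convergence for GCN with ReLU

We use one fact about Gaussian smoothing. Throughout, $Z$ is standard normal.

**Lemma C.1.** *Let $h$ be bounded, measurable and even, with $h(x+\frac12)=-h(x)$ and $h>0$ on $(-\frac14,\frac14)$. For $s>0$, the continuous function $x\mapsto\mathbb Eh(x+sZ)$ has the same sign as $\cos2\pi x$.*

*Proof.* The function $h$ is odd about $\pm\frac14$, so the expectation vanishes at those points. For $|x|<\frac14$, run a Brownian motion from $x$ for time $s^2$. Paths that hit $\pm\frac14$ contribute zero, by the strong Markov property and symmetry. The remaining paths have positive probability and end where $h>0$. The relation $h(x+\frac12)=-h(x)$ covers all other $x$. ∎

**Proof of Theorem 5.1.**

*Step 1: the network.* Let $D$ be the diagonal degree matrix and $S=D^{-1/2}A^+D^{-1/2}$ the GCN propagation matrix. The first layer has zero weights and bias $1$, so it outputs the all-ones vector $\mathbf 1$. For $2\le t\le5$, layer $t$ outputs the channels $\mathbf 1,S\mathbf 1,\dots,S^{t-1}\mathbf 1$. These are non-negative, so ReLU leaves them unchanged. Put
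$$c=2(S\mathbf 1-\mathbf 1),\qquad\delta=S^5\mathbf 1-S^4\mathbf 1.$$
The sixth layer outputs $\mathrm{ReLU}(c-a\delta)$ for $a=-\frac12,0,\frac12,1$. The classifier accepts when the four pooled values satisfy $z_1-3z_2+3z_3-z_4>0$.

If all $\delta_v>0$, the network accepts exactly when $\sum_v\delta_vf(c_v/\delta_v)>0$, where
$$f(x)=(x+\tfrac12)_+-3x_++3(x-\tfrac12)_+-(x-1)_+.$$
The function $f$ is Lipschitz and supported on $[-\frac12,1]$. Its periodization $\tau(x)=\sum_{k\in\mathbb Z}f(x+k)$ equals $\frac12-2|x|$ on $[-\frac12,\frac12]$, so Lemma C.1 applies to $\tau$.

*Step 2: the vector $\delta$.* Write $\lambda=nr$ and $\Delta_v=d_v-\lambda$, and let $\tilde O$ hide powers of $\log n$. A symmetric $n\times n$ matrix with independent, centred, uniformly bounded entries on and above the diagonal has norm $O(\sqrt n)$ w.h.p. [19, Corollary 4.4.8]. With Hoeffding's inequality, this shows that w.h.p.
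$$\max_v|\Delta_v|\le\sqrt n\log n,\qquad\|A^+-r\mathbf 1\mathbf 1^\top\|=O(\sqrt n).\tag{8}$$

On this event, $S$ is within $O(n^{-1/2})$ in norm of a positive semidefinite matrix of rank one. So all its eigenvalues except the largest, $\theta$, are $O(n^{-1/2})$.

Moreover, $S=D^{-1/2}AD^{-1/2}+D^{-1}$, and the first summand has largest eigenvalue $1$. By Weyl's inequality, $\theta-1$ lies between $1/\max_vd_v$ and $1/\min_vd_v$. The row sums of $S$, and hence the entries of $S^4\mathbf 1$, are $1+\tilde O(n^{-1/2})$. Finally,
$$\delta=(\theta-1)S^4\mathbf 1+(S-\theta I)S^4\mathbf 1,$$
and the last term has Euclidean norm $O(n^{-2}\sqrt n)$. Therefore, uniformly in $v$,
$$\lambda\delta_v=1+\tilde O(n^{-1/2}).\tag{9}$$

*Step 3: the vector $c$.* For nodes with $d_v\ge\lambda/2$, which on (8) means all nodes, put
$$\xi_v=\frac1{d_v}\sum_{u\in\mathcal N(v)}\Delta_u,\qquad q_v=\frac1{\lambda d_v}\sum_{u\in\mathcal N(v)}\Delta_u^2.$$
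Sums over $v$ below are restricted to these nodes.

Condition only on $\mathcal N(v)$. Each neighbour of $v$ has degree distributed as $1+\operatorname{Bin}(n-2,r)$. So $\xi_v$ has conditional mean $1-2r$, and $q_v$ has conditional mean $1-r+O(1/n)$.

The variable $\xi_v$ is affine in the remaining edges, with coefficients $O(1/n)$. Flipping an edge $ab$ changes $q_v$ by $O(n^{-2})(1+|\Delta_a|+|\Delta_b|)$. The Hoeffding and Efron–Stein inequalities give, for some $c_0>0$,
$$\mathbb P\big(|\xi_v-(1-2r)|\ge t\mid\mathcal N(v)\big)\le2e^{-c_0t^2},\qquad\mathbb E\big[\,|q_v-(1-r)|\ \big|\ \mathcal N(v)\big]=O(n^{-1/2}).\tag{10}$$
In particular, w.h.p. $|\xi_v|\le\log n$ for all $v$. Also $q_v=O(\log^2n)$ on (8).

Taylor expansion of $d_u^{-1/2}$ about $\lambda$ gives
$$(S\mathbf 1)_v=\frac1{d_v}+\Big(1+\frac{\Delta_v}\lambda\Big)^{1/2}\Big(1-\frac{\xi_v}{2\lambda}+\frac{3q_v}{8\lambda}+\tilde O(n^{-3/2})\Big).$$
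Set $g_v=\Delta_v-\xi_v+2+\frac34(1-r)$. Using (9), we obtain w.h.p., uniformly in $v$,
$$c_v/\delta_v=g_v+\tfrac34\big(q_v-(1-r)\big)+\tilde O(n^{-1/2})(1+|\Delta_v|).$$

Hence both $f(c_v/\delta_v)$ and $f(g_v)$ vanish unless $|\Delta_v|\le\log^3n$. Since $\max_k\mathbb P(d_v=k)=O(n^{-1/2})$, the expected number of such nodes is $\tilde O(\sqrt n)$. By (10), the expected sum of $|q_v-(1-r)|$ over them is $\tilde O(1)$. As $f$ is bounded and Lipschitz,
$$\frac\lambda{\sqrt n}\sum_v\delta_vf(c_v/\delta_v)=X_n+o_{\mathbb P}(1),\qquad\text{where }X_n=\frac1{\sqrt n}\sum_vf(g_v).\tag{11}$$

*Step 4: averaging over nodes.* Define
$$\Gamma=\frac2n\sum_{a<b}(A_{ab}-r),\qquad\zeta_v=\xi_v-(1-2r)-\Gamma,\qquad\phi_n=nr-\frac{7+5r}4.$$
Then $g_v=d_v-\phi_n-\Gamma-\zeta_v$, and $\Gamma\xrightarrow{d}\sqrt{2r(1-r)}\,Z$. Put $f_*(x)=\mathbb Ef(x+(1-r)Z)$, define $\tau_*$ from $\tau$ in the same way, and let $b_r=(2\pi r(1-r))^{-1/2}$. We claim that
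$$X_n=b_r\,\tau_*(\phi_n+\Gamma)+o_{\mathbb P}(1).\tag{12}$$

Fix $R>4$ and integers $k=k(n)$ with $|k-\lambda|\le R$. The de Moivre–Laplace theorem gives $\mathbb P(d_v=k)=(b_r+o(1))n^{-1/2}$. For $v\ne v'$, conditioning on $A_{vv'}$ similarly gives $\mathbb P(d_v=d_{v'}=k)=(b_r^2+o(1))/n$. By Chebyshev's inequality,
$$n^{-1/2}\,\#\{v:d_v=k\}\to b_r\quad\text{in probability}.\tag{13}$$

Let $U_v=\mathbf 1[d_v=k]\big(f(g_v)-f_*(k-\phi_n-\Gamma)\big)$. Then $\mathbb EU_v^2=O(n^{-1/2})$. We show that $\mathbb EU_vU_{v'}=o(1/n)$ for $v\ne v'$.

Condition on all pairs meeting $v$ or $v'$, with $d_v=d_{v'}=k$. Outside an event of probability $o(1/n)$, these two nodes have $nr^2+O(n^{2/3})$ common neighbours. For the other nodes $a$, put $\epsilon_a=A_{va}-r$ and $\epsilon'_a=A_{v'a}-r$. Then
$$\sum_a\epsilon_a=O(1),\qquad\sum_a\epsilon_a^2=nr(1-r)+O(1),\qquad\sum_a\epsilon_a\epsilon_a'=O(n^{2/3}),\tag{14}$$
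and likewise for $\epsilon'$.

For $u\in\mathcal N(v)\setminus\{v'\}$, the conditional mean of $\Delta_u$ is $1+A_{uv'}-3r$. A fraction $r+o(1)$ of these nodes is adjacent to $v'$, so the conditional mean of $\xi_v$ is $1-2r+o(1)$. The conditional mean of $\Gamma$ is $O(1/n)$.

For a remaining pair $ab$, the coefficient of $A_{ab}-r$ in $\zeta_v$ is
$$\frac{A_{va}+A_{vb}}k-\frac2n=\frac{\epsilon_a+\epsilon_b}\lambda+O(n^{-2}).$$
Thus, up to an error that is $o(1)$ in conditional $L^2$,
$$(\Gamma,\zeta_v,\zeta_{v'})=\sum_{a<b}(A_{ab}-r)\Big(\frac2n,\ \frac{\epsilon_a+\epsilon_b}\lambda,\ \frac{\epsilon'_a+\epsilon'_b}\lambda\Big),$$
where the sum is over the remaining pairs. The summands are independent and of size $O(1/n)$. By (14), the covariance matrix tends to $\operatorname{diag}\big(2r(1-r),(1-r)^2,(1-r)^2\big)$.

Lindeberg's theorem shows that the three variables are asymptotically independent normals, along every sequence of such conditionings. In the limit, given $\Gamma$, the two differences defining $U_v$ and $U_{v'}$ are independent and centred. Since $f$ is bounded and Lipschitz and $k-\phi_n$ is bounded, the conditional expectation of $U_vU_{v'}$ tends to zero uniformly.

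This gives $\mathbb EU_vU_{v'}=o(1/n)$, so $n^{-1/2}\sum_vU_v\to0$ in $L^2$. By (13), the nodes with $|\Delta_v|\le R$ therefore contribute
$$b_r\sum_{|k-\lambda|\le R}f_*(k-\phi_n-\Gamma)+o_{\mathbb P}(1)$$
to $X_n$.

For the other nodes, $f(g_v)\ne0$ forces $|\xi_v-(1-2r)|\ge|\Delta_v|-4$. By (10), their expected absolute contribution is
$$O\Big(\sum_{|k-\lambda|>R}e^{-c_0(|k-\lambda|-4)^2}\Big),$$
which tends to zero as $R\to\infty$, uniformly in $n$. Also $f_*$ has Gaussian tails and $\Gamma$ is tight. Letting $R\to\infty$ gives (12), because $\sum_kf_*(k-x)=\tau_*(-x)=\tau_*(x)$.

*Step 5: conclusion.* By Lemma C.1, the continuous periodic function $\tau_*(x)$ has the sign of $\cos2\pi x$. Pass to any subsequence along which $\phi_n$ converges modulo $1$. Since $\Gamma$ has a non-degenerate normal limit, the limit of $\tau_*(\phi_n+\Gamma)$ is almost surely non-zero. So (11) and (12) give
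$$p_n=P(\phi_n)+o(1),\qquad P(\phi)=\mathbb P\Big[\cos2\pi\big(\phi+\sqrt{2r(1-r)}\,Z\big)>0\Big].$$
This is the stated formula. Lemma C.1, applied to $\operatorname{sgn}\cos2\pi x$, shows that the continuous periodic function $P(\phi)-\frac12$ has the sign of $\cos2\pi\phi$.

If $r=\frac12$, then $\cos2\pi\phi_n=(-1)^{n+1}/\sqrt2$. If $r\ne\frac12$, summing geometric series shows that $\cos2\pi\phi_n$ has Cesàro mean $0$ and its square has Cesàro mean $\frac12$. Its positive and negative parts then both have lower Cesàro mean at least $\frac14$. In either case, $\cos2\pi\phi_n$ is infinitely often above $\frac15$ and infinitely often below $-\frac15$. Hence $\liminf p_n<\frac12<\limsup p_n$.

Finally, modulo $1$ the sequence $\phi_n$ moves in steps of length $1-r$. It therefore comes within $1-r$ of each of $0$ and $\frac12$ infinitely often. As $r\to1$, the variance $2r(1-r)$ tends to zero, so $\limsup_np_n\to1$ and $\liminf_np_n\to0$. ∎
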